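# A Problem-Independent Linear Convergence Rate for an Augmented Lagrangian Evolution Strategy with Covariance Adaptation: Equality-Constrained Quadratics and Regular Local Minima

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether an evolution strategy with augmented Lagrangian constraint handling can converge linearly at a rate that does not depend on the problem. We prove this for an elitist strategy that accesses the objective only through comparisons of augmented Lagrangian values. It adapts a step-size, a covariance matrix, the multipliers, and one scalar penalty factor. In dimension $n\ge2$, its rate is at least an absolute constant times $1/n$, whatever the number of constraints and the conditioning of the objective and the constraints. The penalty factor is increased only finitely often.

On quadratic problems with linear equality constraints, this holds almost surely from every starting point. Accuracy $\varepsilon$ is reached after $O(n^3\ln\kappa+n\ln(1/\varepsilon))$ expected evaluations, where $\kappa$ bounds the conditioning and scale of the data and the initial state. On $C^2$ problems with nonlinear equality and inequality constraints, it holds with high probability from suitable initial states near a minimum and its multiplier, under linear independence and strict complementarity. Both results require second-order sufficiency and, for nonconvex problems, a large enough initial penalty. No Markov chain is assumed to be stable. The strategy is designed for analysis and its constants are conservative.

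**Keywords:** Augmented Lagrangian, constrained optimization, evolution strategies, covariance matrix adaptation, drift analysis

## 1. INTRODUCTION

An evolution strategy (ES) should converge linearly, and its rate should not deteriorate on ill-conditioned problems. Without constraints, step-size adaptation provides the first property [1, 21]. It does not provide the second: on certain quadratics, an isotropic ES slows down in proportion to the condition number [19]. Covariance matrix adaptation is the remedy. Linear convergence on ellipsoidal functions has been established for CMA-ES [14], and an instance-independent rate for the Hessian estimation ES, which computes curvatures from function values [16].

Much less is known under constraints. Arnold and Porter [2] equipped the (1+1)-ES with an adaptive augmented Lagrangian and observed linear convergence. For a variant of this algorithm and one active linear constraint, Atamna, Auger, and Hansen [3] constructed a normalized Markov chain. Assuming its stability, they showed that the solution, the multiplier, and the step-size have a common asymptotic rate. They later treated several linear constraints [5, 6]. These analyses check stability by simulation and give no bound on the rate. Combinations with covariance matrix adaptation have been studied empirically [4, 13]. Convergence to stationary points has been proved for an ES with a merit function and a sufficient decrease condition [12].

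A problem-independent rate faces an obstacle that is absent without constraints. A small penalty factor slows down the multipliers, especially when the constraints are badly scaled or nearly dependent. A large one makes the fitness ill-conditioned. Covariance adaptation could remove the second difficulty, but it must learn from a fitness that keeps moving, and the multipliers are driven by iterates that are unreliable until the learning is done.

In this work, we give an algorithm for which these adaptations provably work together. Its rate is at least $c_*/n$, with $c_*>0$ an absolute constant, in two settings. Both require the second-order condition (2) below.

- **Quadratic objective, linear equality constraints** (Theorem 1). The constraints may be arbitrarily many and linearly dependent. Convergence is global and almost sure. The problem enters the bound only through a delay that is logarithmic in its conditioning and scale.
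- **Nonlinear objective, equality and inequality constraints** (Theorem 2). The same rate holds locally, with high probability, at a minimum satisfying linear independence and strict complementarity. This covers the piecewise augmented Lagrangian and the nonnegative multipliers that had to be given up in [3, Remarks 1 and 2].

In both settings the penalty factor is eventually constant. The order $1/n$ is optimal for algorithms making a bounded number of comparisons per iteration, when the constraints have rank at most $n/2$ (Remark 1). To our knowledge, this is the first problem-independent linear rate for an ES under constraints. Our algorithm differs from those of [2, 3], and we make no claim about their penalty rule.

The proof uses one potential function, built from three known devices: the sum of primal and dual gaps [18], a logarithmic error corrected by a step-size term [1], and a trace–determinant measure of conditioning [9, 16]. Two observations make them compatible. First, when multipliers are updated only after failures, they rarely move while the step-size is too small. Second, in a suitable rank-based covariance update, the gradient can weaken the curvature signal but cannot reverse it. This remains true however the multipliers move the minimum of the fitness.

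Sections 2 and 3 introduce the problem and the augmented Lagrangian, and Section 4 presents the algorithm. Section 5 contains the drift analysis and the global result. Section 6 treats nonlinear problems, and Section 7 discusses limitations.

### 1.1 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $B^\dagger$ for the pseudo-inverse of $B$. The symbols $\succ,\succeq$ refer to the order on symmetric matrices, and $x_+=\max(x,0)$. A constant is *absolute* if it depends on neither the dimension, the problem, nor the state. In Section 5, all constants in $O(\cdot)$ are absolute.

## 2. OPTIMIZATION PROBLEM

Let $n\ge2$, and let $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ be measurable. We consider

$$\min_x f(x)\quad\text{subject to}\quad g_i(x)=0\ \ (i\in\mathcal E),\qquad g_i(x)\le0\ \ (i\in\mathcal I),\tag{1}$$

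in the following two settings.

**Setting Q.** The function $f$ is quadratic with Hessian $H$, and $\mathcal I=\emptyset$. The map $g$ is affine, has a zero, and has a Jacobian $B$ of arbitrary rank. As in [3], inequalities known to be active can be treated as equalities.

**Setting N.** The pair $(x^*,\lambda^*)$ satisfies the Karush–Kuhn–Tucker conditions, and $f,g$ are $C^2$ near $x^*$. The Jacobian $B$ at $x^*$ of the active constraints, equalities included, has independent rows. Every active inequality has $\lambda_i^*>0$. We denote by $H$ the Hessian of $f+\lambda^{*T}g$ at $x^*$.

In both settings, we assume that the initial penalty factor $\mu_0>0$ satisfies

$$H+\tfrac{\mu_0}{2}B^TB\succ0 .\tag{2}$$

This implies the second-order sufficient condition that $H$ is positive definite on $\ker B$. Conversely, that condition gives (2) for all large $\mu_0$ [22]. It gives (2) for *every* $\mu_0>0$ when $H\succeq0$, in particular for convex problems.

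In Setting Q, the minimum $x^*$ is unique. We let $\lambda^*$ be the Lagrange multiplier closest to the initial estimate $\lambda_0$, so that $\lambda_0-\lambda^*$ lies in the range of $B$.

## 3. AUGMENTED LAGRANGIAN APPROACH

We use the classical augmented Lagrangian [22] with a single penalty factor $\mu$:

$$h(x,\lambda,\mu)=f(x)+\sum_{i=1}^m\begin{cases}\lambda_ig_i(x)+\frac\mu2g_i(x)^2&\text{if } i\in\mathcal E\text{ or }\lambda_i+\mu g_i(x)\ge0,\\[2pt]-\lambda_i^2/(2\mu)&\text{otherwise.}\end{cases}$$

For $\mu\ge\mu_0$, put $H_\mu=H+\mu B^TB$, $e=x-x^*$, and $\ell=\lambda-\lambda^*$. In Setting N, only the active components of $\ell$ are kept. Define

$$p=H_\mu^{-1/2}B^T\ell,\qquad z=H_\mu^{1/2}e+p,\qquad \Gamma=\mu H_\mu^{-1/2}B^TBH_\mu^{-1/2}.$$

In Setting Q we have

$$h(x,\lambda,\mu)-f(x^*)=\tfrac12e^TH_\mu e+\ell^TBe=\tfrac12\|z\|^2-\tfrac12\|p\|^2 .$$

Thus $\frac12\|z\|^2$ is the primal gap and $\frac12\|p\|^2$ is the dual gap. We also note that

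$$(z-p)^T\Gamma(z-p)=\mu\|Be\|^2 .\tag{3}$$

The matrix $\Gamma$ governs the speed of the multipliers. It is well conditioned on its range once $\mu$ reaches

$$\mu^*=\|H\|\,\|B^\dagger\|^2,$$

a threshold that the algorithm does not know.

**Lemma 1.** *For $\mu\ge\mu_0$, the nonzero eigenvalues of $\Gamma$ lie in $[\mu/(\mu+\mu^*),\,2]$. Consequently, $p^T\Gamma p\ge\frac12\|p\|^2$ if $\mu\ge\mu^*$, and in all cases*

$$\|p\|^2\le2\|z\|^2+2(\mu+\mu^*)\|Be\|^2 .\tag{4}$$

*Proof.* By (2), $H_\mu\succeq\frac\mu2B^TB$, which gives the upper bound. The nonzero eigenvalues of $\Gamma$ are the eigenvalues of $\mu BH_\mu^{-1}B^T$ on the range of $B$. This matrix dominates $\mu B(\|H\|I+\mu B^TB)^{-1}B^T$. On that range, the latter has eigenvalues $\mu b^2/(\|H\|+\mu b^2)\ge\mu/(\mu+\mu^*)$, where $b$ runs over the nonzero singular values of $B$.

Let $\Pi$ be the orthogonal projection onto the range of $\Gamma$. Then $\Pi p=p$, which gives the bound on $p^T\Gamma p$. Finally, $p=\Pi z-\Pi(z-p)$, and (3) gives $\|\Pi(z-p)\|^2\le(\mu+\mu^*)\|Be\|^2$. ∎

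## 4. ALGORITHM

The state consists of a solution $X_t$, a step-size $\sigma_t$, a factor $S_t$ of the covariance matrix $S_tS_t^T$, multipliers $\lambda_t$, and a penalty factor $\mu_t$. The parameters depend only on $n$:

$$\alpha=\frac{\alpha_0}{n},\qquad\rho=\frac{\alpha}{50},\qquad c=\frac{\rho}{400},\qquad\gamma=\frac{\rho c}{600\,n},\qquad R=3\cdot10^5\,n^{3/2}.\tag{5}$$

Here $\alpha_0=10^{-6}\nu$, where $\nu\in(0,1]$ is the absolute constant of Lemma 2.

---

**Algorithm 1.** Augmented Lagrangian ES with covariance matrix adaptation

**Initialize** $X_0\in\mathbb R^n$, an invertible $S_0$, numbers $\sigma_0,\mu_0,\tau_0>0$, and $\lambda_0\in\mathbb R^m$ with $[\lambda_0]_i\ge0$ for $i\in\mathcal I$.

**For** $t=0,1,\dots$, with fitness $h_t=h(\cdot,\lambda_t,\mu_t)$ and tolerance $\tau_t=\tau_0e^{-\rho t/2}$:

1. Sample $Z_t\sim\mathcal N(0,I)$ and, independently, a uniformly distributed orthonormal pair $(u,u')$.
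2. Let $\tilde X$ be the better of the two offspring $X_t\pm\sigma_tS_tZ_t$.
3. Compare the probes $X_t+R\sigma_tS_tu$ and $X_t+R\sigma_tS_tu'$. Call $u_+$ the direction of the better one and $u_-$ the other. Set
$$S_{t+1}=S_t\exp\!\big(\tfrac c2(u_+u_+^T-u_-u_-^T)\big).$$
4. Set $[\hat g_t]_i=g_i(X_t)$ for $i\in\mathcal E$, and $[\hat g_t]_i=\max\big(g_i(X_t),-[\lambda_t]_i/(\alpha\mu_t)\big)$ for $i\in\mathcal I$.
5. If $h_t(\tilde X)\le h_t(X_t)$ (*success*), set
$$X_{t+1}=\tilde X,\qquad\sigma_{t+1}=2^{1/n}\sigma_t,\qquad\lambda_{t+1}=\lambda_t .$$
6. Otherwise (*failure*), set
$$X_{t+1}=X_t,\qquad\sigma_{t+1}=2^{-1/(4n)}\sigma_t,\qquad\lambda_{t+1}=\lambda_t+\alpha\mu_t\hat g_t .$$
7. Set $\mu_{t+1}=e^\gamma\mu_t$ if $\|\hat g_t\|>\tau_t$, and $\mu_{t+1}=\mu_t$ otherwise.

---

Ties in Lines 2 and 3 are broken by a fixed rule. An iteration uses four evaluations of $(f,g)$ and three comparisons.

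The step-size factors are those of the one-fifth success rule in [3], applied to a mirrored pair of offspring [7]. Line 3 is a determinant-preserving exponential update as in [17], on two orthogonal directions as in [16]. The probes are placed much farther away than the offspring so that their ranking reveals curvature. This is related to rescaled mutations [8].

The multiplier update is the classical one, damped by $\alpha$, and it keeps the multipliers of inequalities nonnegative. In contrast to [2, 3], it follows failures rather than successes. As in pattern search [20], a failure indicates approximate stationarity at the current scale. Line 7 compares the constraint residual with a decreasing tolerance, in the spirit of [11]. The decay of this tolerance can be fixed in advance because the attainable rate does not depend on the problem.

### 4.1 Invariance

**Proposition 1.** *Let $M$ be invertible, $x_0\in\mathbb R^n$, $a,b>0$, and $a'\in\mathbb R$. Define $\bar f(Mx+x_0)=af(x)+a'$ and $\bar g(Mx+x_0)=bg(x)$. The map*

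$$(X,\sigma,S,\lambda,\mu,\tau)\mapsto(MX+x_0,\ \sigma,\ MS,\ a\lambda/b,\ a\mu/b^2,\ b\tau)$$

*sends a run on $(f,g)$ to the run on $(\bar f,\bar g)$ with the same random samples.*

*Proof.* At corresponding points the new fitness is $ah_t+a'$, so all comparisons agree. The new residual is $b\hat g_t$. Each update therefore commutes with the map. ∎

These transformations leave the spectrum of $\Gamma$ unchanged, so invariance does not reduce all problems to a single one. The penalty update has to remove the dependence on $\Gamma$.

## 5. ANALYSIS

We analyze the algorithm on the quadratic model, allowing small errors. Setting Q is the error-free case, and Setting N will be reduced to the general case.

### 5.1 Perturbed Runs

Write $H_t=H_{\mu_t}$, and let $e_t,\ell_t,z_t,p_t$ be the quantities of Section 3 at $(X_t,\lambda_t,\mu_t)$. Define

$$A_t=S_t^TH_tS_t,\qquad\bar a_t=\tfrac1n\operatorname{tr}A_t,\qquad\Psi_t=n\ln\bar a_t-\ln\det A_t\ge0,$$

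$$s_t=\nu n^2\sigma_t^2(\det A_t)^{1/n},\qquad W_t=\|z_t\|^2+\|p_t\|^2+s_t .$$

We call the state *adapted* if $\|A_t-\bar a_tI\|_F\le\bar a_t/2$. The eigenvalues of $A_t$ are then $\bar a_t(1+d_i)$ with $\sum d_i=0$ and $\sum d_i^2\le\frac14$. Hence they lie in $[\bar a_t/2,3\bar a_t/2]$, and $\Psi_t=-\sum\ln(1+d_i)\le\sum d_i^2\le1$.

Let $\mathcal F_t$ denote the history before the samples of iteration $t$ are drawn. Let $\delta=\delta_0/n$, where $\delta_0\in(0,\frac14]$ is a sufficiently small absolute constant, chosen last.

**Definition 1.** A *perturbed run* follows Algorithm 1 with two substitutions. An $\mathcal F_t$-measurable function $F_t(y)$ replaces $h_t(X_t+S_ty)-h_t(X_t)$, and $\hat g_t$ is an $\mathcal F_t$-measurable vector. We require that, for some $\mathcal F_t$-measurable $\tilde z_t$ and $v_t=S_t^TH_t^{1/2}\tilde z_t$,

$$\big|F_t(y)-v_t^Ty-\tfrac12y^TA_ty\big|\le\delta\,y^TA_ty\quad\text{for all }y\in\mathbb R^n,\tag{6}$$

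$$\|\tilde z_t-z_t\|^2+(\mu_t+\mu^*)\|\hat g_t-Be_t\|^2\le\delta^2W_t .\tag{7}$$

Depending on $\mathcal F_t$, the penalty factor may also be multiplied by $e^\gamma$ when $\|\hat g_t\|\le\tau_t$.

In Setting Q, Algorithm 1 is a perturbed run with $\tilde z_t=z_t$ and $\hat g_t=Be_t$.

For the one-step estimates, we fix an iteration of a perturbed run, omit its index, and condition on $\mathcal F_t$. A prime on $z,p,A,s,W,\Psi$ denotes the value after Lines 1–6, computed with the old penalty factor. We let $q$ be the probability of failure and

$$r=\frac{\|v\|}{\sigma\operatorname{tr}A}.$$

A large $r$ means that the step-size is too small.

### 5.2 Selection, Step-Size, and Multipliers

We use the Carbery–Wright inequality [10]: there is an absolute constant $K$ such that every nonzero polynomial $P$ of degree at most two in a standard Gaussian vector satisfies $\Pr\big(|P|\le\epsilon\,(\mathrm E P^2)^{1/2}\big)\le K\sqrt\epsilon$ for all $\epsilon>0$.

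**Lemma 2.** *Let $G=2\,\mathrm E\max(-F(\sigma Z),-F(-\sigma Z),0)$. We have $qr\le8$. Moreover, there is an absolute constant $\nu\in(0,1]$ such that $q\le19/20$ implies*

$$G\ge3\nu(1+r)\,\sigma^2\operatorname{tr}A .$$

*Proof.* We use only (6), which does not involve $\nu$. It gives

$$\min_\pm F(\pm\sigma Z)\le-\sigma|v^TZ|+\sigma^2Z^TAZ .\tag{8}$$

For the first claim, assume $r>0$ and write $Z=Nv/\|v\|+Z_\perp$ with $Z_\perp\perp v$. The variable $Y=Z_\perp^TAZ_\perp/\operatorname{tr}A$ is independent of $N\sim\mathcal N(0,1)$, and $\mathrm EY\le1$. By (8), failure implies $r|N|<2N^2+2Y$. Hence $|N|>r/4$ or $|N|<4Y/r$. Each event has probability at most $4/r$, the first by Markov's inequality and the second because the density of $|N|$ is at most one.

For the second claim, consider

$$P_\pm=\frac{\pm\sigma v^TZ+\frac12\sigma^2Z^TAZ}{\sigma^2\operatorname{tr}A}.$$

These polynomials have mean $\frac12$. So there is an absolute $\epsilon_0>0$ with $\Pr(|P_\pm|\le2\epsilon_0)\le1/120$. For $\delta\le\epsilon_0/120$, Markov's inequality also gives $\Pr(\delta Z^TAZ>\epsilon_0\operatorname{tr}A)\le1/120$. By (6), both values $|F(\pm\sigma Z)|$ are then at least $\epsilon_0\sigma^2\operatorname{tr}A$, outside an event of probability at most $1/40$. If success has probability at least $1/20$, this yields $G\ge\frac{\epsilon_0}{20}\sigma^2\operatorname{tr}A$.

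Taking expectations in (8) also gives $G\ge(\frac32r-2)\sigma^2\operatorname{tr}A$. The larger of the two bounds proves the claim for a small absolute $\nu$. ∎

**Proposition 2.** *In every state,*

$$\mathrm EW'-W\le-\frac{(1+r)s}{80n}+q\alpha\big(6\|z\|^2-p^T\Gamma p\big)+O(\delta)W.\tag{9}$$

*In an adapted state,*

$$\|z\|^2\le\frac{4r^2s}{\nu}+O(\delta)W,\qquad\mathrm EW'-W\le-\frac{s}{80n}-q\alpha\,p^T\Gamma p+O(\delta)W.\tag{10}$$

*Proof.* *Success.* Let $y=\pm\sigma Z$ be the accepted step and $d=H_\mu^{1/2}Sy$. Then $z'=z+d$ and $p'=p$. From $0\ge F(y)\ge\tilde z^Td+\frac14\|d\|^2$ we obtain $\|d\|\le4\|\tilde z\|\le5\sqrt W$. By (6) and (7),

$$\|z'\|^2-\|z\|^2\le2F(y)+2\delta\|d\|^2+2\delta\sqrt W\|d\|\le2F(y)+60\delta W.$$

Successes thus contribute at most $-G+O(\delta)W$ to the expected change of $\|z\|^2+\|p\|^2$.

*Failure.* Both $z$ and $p$ are shifted by

$$\alpha\Gamma(z-p)+\alpha\mu H_\mu^{-1/2}B^T(\hat g-Be).$$

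The second term has norm $O(\delta)\sqrt W$, by (7) and Lemma 1. Up to $O(\delta)W$, the change of $\|z\|^2+\|p\|^2$ is therefore

$$2\alpha\big(z^T\Gamma z-p^T\Gamma p\big)+2\alpha^2\|\Gamma(z-p)\|^2 .$$

Since $\Gamma\preceq2I$, we have $\|\Gamma(z-p)\|^2\le4z^T\Gamma z+4p^T\Gamma p$. As $\alpha\le1/8$, the change is at most $6\alpha\|z\|^2-\alpha p^T\Gamma p$.

*Step-size.* Line 3 preserves $\det A$. Hence $s'/s=4^{1/n}\le1+2/n$ on success, and $s'/s=2^{-1/(2n)}\le1-1/(4n)$ on failure. If $q>19/20$, then $r\le9$ and $\mathrm Es'-s\le-11s/(80n)$. If $q\le19/20$, then $G\ge3(1+r)s/n$ by Lemma 2, because $\nu\sigma^2\operatorname{tr}A\ge s/n$. In both cases,

$$-G+\mathrm Es'-s\le-\frac{(1+r)s}{80n},$$

and (9) follows.

In an adapted state, $A\succeq\frac12\bar aI$ and $\bar a\le2(\det A)^{1/n}$. Thus

$$\|\tilde z\|^2=v^TA^{-1}v\le2r^2\sigma^2n^2\bar a\le4r^2s/\nu,$$

which gives the first part of (10). Using $qr\le8$, we get $6q\alpha\|\tilde z\|^2\le192\alpha rs/\nu\le rs/(80n)$. Substituting in (9) gives the second part. ∎

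### 5.3 Covariance Matrix and Penalty Factor

We call a state *learning* if it is not adapted and $r<10^4$. Put

$$Q=u^TAu-u'^TAu',\qquad\Sigma=u^TAu+u'^TAu'.$$

For a symmetric matrix $M$ and a uniform unit vector $u$, we have

$$\mathrm E(u^TMu)^2=\frac{(\operatorname{tr}M)^2+2\operatorname{tr}M^2}{n(n+2)}.\tag{11}$$

In particular $\mathrm E\Sigma^2\le12\bar a^2$. Also, $\mathrm E\Sigma=2\bar a$ and $\Sigma\le n\bar a$.

**Proposition 3.** *We have $\Psi'-\Psi\le\chi$ for a random variable $\chi$ satisfying $|\chi|\le2c\Sigma/\bar a$ and*

$$\mathrm E\chi\le2c^2+12c\delta-\frac{c}{10n}\mathbf 1_{\{\text{learning}\}} .$$

*Proof.* Let $\omega=1$ if $u_-=u$, and $\omega=-1$ otherwise. Then

$$\operatorname{tr}A'-\operatorname{tr}A=(e^c-1)u_+^TAu_++(e^{-c}-1)u_-^TAu_-\le-c\,\omega Q+c^2\Sigma .$$

The determinant is unchanged and $\ln(1+x)\le x$, so we may take $\chi=(-c\,\omega Q+c^2\Sigma)/\bar a$. It remains to bound $\mathrm E[\omega Q]$ from below.

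Define $\tilde Q$ and $\tilde L$ by the two equations

$$F(\pm R\sigma u)-F(\pm R\sigma u')=\tfrac12R^2\sigma^2(\tilde Q\pm\tilde L).$$

By (6), they differ by at most $2\delta\Sigma$ from $Q$ and from $L=2v^T(u-u')/(R\sigma)$, respectively.

Let $\bar\omega$ be the value that $\omega$ would take for the pair $(-u,-u')$. This pair has the same law as $(u,u')$ and the same $Q$. Hence $\mathrm E[\omega Q]=\mathrm E[\frac12(\omega+\bar\omega)Q]$. If $\tilde Q\neq0$, at least one of $\omega,\bar\omega$ equals the sign of $\tilde Q$. If $|\tilde Q|>|\tilde L|$, both do. Therefore

$$\tfrac12(\omega+\bar\omega)\tilde Q\ge\big(|\tilde Q|-|\tilde L|\big)_+,$$

and so

$$\mathrm E[\omega Q]\ge\big(\mathrm E|Q|-\mathrm E|L|\big)_+-12\delta\bar a .\tag{12}$$

This proves the claim for states that are not learning.

Now let $A^\circ=A-\bar aI$. The vectors $u_{1,2}=(u\pm u')/\sqrt2$ form a uniform orthonormal pair, and

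$$Q=2b^Tu_2,\qquad b=A^\circ u_1-(u_1^TA^\circ u_1)u_1 .$$

Given $u_1$, the vector $u_2$ is uniform on the unit sphere of $u_1^\perp$. Comparison with a Gaussian vector gives $\mathrm E|Q|\ge2\sqrt{2/(\pi n)}\,\mathrm E\|b\|$. By (11),

$$\mathrm E\|b\|^2=\frac{\|A^\circ\|_F^2}{n+2},\qquad\mathrm E\|b\|^4\le\mathrm E\|A^\circ u_1\|^4\le\frac{3\|A^\circ\|_F^4}{n(n+2)}.$$

Hölder's inequality gives $\mathrm E\|b\|\ge(\mathrm E\|b\|^2)^{3/2}/(\mathrm E\|b\|^4)^{1/2}$. Hence

$$\mathrm E|Q|\ge2\sqrt{\frac{2}{3\pi}}\;\frac{\|A^\circ\|_F}{n+2}\ge\frac{2\|A^\circ\|_F}{5n}.$$

In a learning state this is at least $\bar a/(5n)$, whereas

$$\mathrm E|L|\le\frac{2\sqrt2\,\|v\|}{R\sigma\sqrt n}\le\frac{3r\sqrt n\,\bar a}{R}\le\frac{\bar a}{10n}.$$

Substituting in (12) completes the proof. ∎

**Lemma 3.** *Multiplying $\mu$ by $e^\gamma$, with the other state variables fixed, increases $\ln W$ by at most $4\gamma$ and $\Psi$ by at most $2n\gamma$. It does not decrease $\det A$.*

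*Proof.* By Lemma 1, $0\preceq dH_\mu/d\ln\mu=\mu B^TB\preceq2H_\mu$. The new matrix $A$ thus lies between $A$ and $e^{2\gamma}A$. This proves the claims on $\Psi$ and $\det A$, and shows that $s$ grows by a factor at most $e^{2\gamma}$. Furthermore,

$$\|z\|^2+\|p\|^2=e^TH_\mu e+2\ell^TBe+2\ell^TBH_\mu^{-1}B^T\ell .$$

The last term is nonincreasing in $\mu$. By (3), the derivative of the sum with respect to $\ln\mu$ is at most $\mu\|Be\|^2\le4(\|z\|^2+\|p\|^2)$. ∎

### 5.4 Drift of the Potential

Let $k_t$ be the smallest integer $k\ge0$ with $e^{k\gamma}\mu_t\ge\mu^*$. Set

$$\theta=\frac{\rho n}{\ln2}<\frac12,\qquad w=\frac{10}{c},\qquad\eta=\frac{\rho}{2\cdot10^5},$$

and define the potential

$$\Phi_t=\ln W_t-\theta\ln s_t+w\Psi_t+\alpha k_t .$$

We say that the state is *ahead* if it is adapted, $\mu_t<\mu^*$, and $W_t<16\mu^*\tau_t^2$.

**Proposition 4.** *Every perturbed run satisfies*

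$$\mathrm E\big[e^{\eta(\Phi_{t+1}-\Phi_t)}\mid\mathcal F_t\big]\le\begin{cases}e^{\eta\rho}&\text{if the state is ahead},\\ e^{-3\eta\rho/2}&\text{otherwise.}\end{cases}$$

*Proof.* By (5), $4\gamma+2nw\gamma\le\rho/20$. Proposition 3 and Lemma 3 give $\Phi_{t+1}-\Phi_t\le\ln(W'/W)+J$, where

$$J=-\theta\ln(s'/s)+w\chi+\alpha(k_{t+1}-k_t)+\rho/20 .$$

The first term of $J$ equals $-2\rho$ on success and $\rho/2$ on failure. Its mean is $-\rho(2-\frac52q)\le\rho/2$. The third term is nonpositive. The second satisfies

$$\mathrm E[w\chi]\le\rho/20+O(\delta)-\tfrac1n\mathbf 1_{\{\text{learning}\}}.$$

We bound $D=\mathrm E[W'/W-1+J]$. In the following cases, we omit the common additive term $\rho/10+O(\delta)$. Recall that $\alpha=50\rho$.

*Case 1: not adapted, $r\ge10^4$.* Here $q\le8\cdot10^{-4}$. By (9), the bound is $300\rho q-\rho(2-\frac52q)\le-\frac74\rho$.

*Case 2: learning.* By (9), the bound is $300\rho+\rho/2-1/n\le-2\rho$.

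In the remaining cases the state is adapted. By (10), $\mathrm EW'/W-1\le O(\delta)$, so the bound is always at most $\rho/2$.

*Case 3: $q<1/10$.* The step-size term gives the bound $-\frac74\rho$.

*Case 4: $\mu<\mu^*$ and $\|\hat g\|>\tau$.* Here $k_{t+1}=k_t-1$, and the bound is $\rho/2-\alpha\le-2\rho$.

In the last two cases, $q\ge1/10$ and hence $r\le80$. Put $K_0=25600/\nu$. Since $32K_0\alpha_0\le1$, (10) gives

$$\|z\|^2\le K_0s+O(\delta)W,\qquad\mathrm EW'-W\le-\frac\alpha{20}\big(8K_0s+2p^T\Gamma p\big)+O(\delta)W.\tag{13}$$

*Case 5: $q\ge1/10$ and $\mu\ge\mu^*$.* By Lemma 1, $W\le(K_0+1)s+2p^T\Gamma p+O(\delta)W$. By (13), the bound is $-\alpha/20+\rho/2=-2\rho$.

*Case 6: $q\ge1/10$, $\mu<\mu^*$, $\|\hat g\|\le\tau$, and $W\ge16\mu^*\tau^2$.* By (4) and (7),

$$\|p\|^2\le2\|z\|^2+8\mu^*\tau^2+O(\delta)W\le2\|z\|^2+\tfrac12W+O(\delta)W.$$

Hence $W\le(6K_0+2)s+O(\delta)W$, and (13) again gives the bound $-2\rho$.

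These cases cover every state that is not ahead. We choose $\delta_0$ so that the total $O(\delta)$ term is at most $\rho/20$. Then $D\le-1.6\rho$ if the state is not ahead, and $D\le0.65\rho$ if it is.

Finally, $|J|\le20\Sigma/\bar a+1$. Thus $2\eta|J|\le1$ and $\mathrm EJ^2\le10^4$. Using concavity of $x\mapsto x^{2\eta}$ and $e^x\le1+x+x^2$ for $x\le1$, we obtain

$$e^{\eta(\Phi_{t+1}-\Phi_t)}\le\tfrac12\big((W'/W)^{2\eta}+e^{2\eta J}\big)\le1+\eta\,(W'/W-1+J)+2\eta^2J^2 .$$

The expectation is at most $1+\eta(D+\rho/10)$, which proves the claim. ∎

To state the consequences, define

$$\bar W=W_0+16\mu^*\tau_0^2,\qquad\Delta=\theta\ln(\bar W/s_0)+w(\Psi_0+1)+\alpha k_0\ \ge0 .$$

**Proposition 5.** *Every perturbed run has the following properties.*

*(i) There is a random variable $\Xi\ge0$ with $\Pr(\Xi>\xi)\le32(\eta\rho)^{-2}e^{-\eta\xi}$ for all $\xi\ge0$, such that for all $t$,*

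$$W_t\,e^{\Psi_t}\le\bar W\exp\big(2\Delta+2\Xi-\rho t/4\big).\tag{14}$$

*(ii) Almost surely, $\|\hat g_t\|\le\tau_t$ for all large $t$.*

*(iii) Almost surely, the set of iterations with an adapted state has lower density at least $3/4$.*

*Proof.* (i) Put $\bar\Phi=(1-\theta)\ln\bar W+\Delta\ge\Phi_0$ and

$$U_t=\exp\big(\eta(\Phi_t-\bar\Phi+\rho t/2)\big).$$

Since $\det A_t$ is nondecreasing, $s_t\ge2^{-t/(2n)}s_0$. That is, $-\theta\ln s_t\le-\theta\ln s_0+\rho t/2$. In a state that is ahead, we also have $\ln W_t\le\ln\bar W-\rho t$, $\Psi_t\le1$, and $k_t\le k_0$. Together these give $U_t\le1$ in such a state. Proposition 4 therefore implies, in every state,

$$\mathrm E[U_{t+1}\mid\mathcal F_t]\le e^{-\eta\rho}U_t+2 .$$

As $U_0\le1$, it follows that $\mathrm EU_t\le4/(\eta\rho)$ for all $t$.

Let $\Xi=\sup_t(\Phi_t-\bar\Phi+\rho t/4)_+$. Markov's inequality and a union bound give

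$$\Pr(\Xi>\xi)\le e^{-\eta\xi}\sum_te^{-\eta\rho t/4}\,\mathrm EU_t\le32(\eta\rho)^{-2}e^{-\eta\xi}.$$

Since $s_t\le W_t$ and $w\ge1$, we have

$$(1-\theta)(\ln W_t+\Psi_t)\le\Phi_t\le\bar\Phi+\Xi-\rho t/4 .\tag{15}$$

Dividing by $1-\theta\in[\frac12,1]$ yields (14).

(ii) If $\mu_t<\mu^*$ for all $t$, the penalty factor is increased only finitely often, and the claim follows from Line 7.

If $\mu_j\ge\mu^*$, no state from time $j$ on is ahead. So for each fixed $j$,

$$\mathbf 1_{\{\mu_j\ge\mu^*\}}\exp\big(\eta(\Phi_t+3\rho t/2)\big),\qquad t\ge j,$$

is a nonnegative supermartingale, and is almost surely bounded. On $\{\mu_j\ge\mu^*\}$, the first inequality of (15) then shows that $W_te^{3\rho t/2}$ is bounded. By (3) and (7), $\mu_0\|\hat g_t\|^2=O(W_t)$. The claim follows because $\tau_t^2=\tau_0^2e^{-\rho t}$.

(iii) The increment of $w\Psi_t$ is at most $w\chi+\rho/20$. This variable is bounded, and its conditional mean is at most $\rho-\frac1n\mathbf 1_{\{\text{learning}\}}$. Since $\Psi_t\ge0$, the law of large numbers for bounded martingale differences shows that learning states have upper density at most $\rho n\le0.01$.

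By (14), $s_t\to0$ and hence $\sigma_t\to0$. Successes therefore have upper density at most $1/5$. An iteration with $r\ge10^4$ succeeds with probability at least $0.999$. By the same law of large numbers, such iterations have upper density at most $0.21$. All remaining states are adapted. ∎

### 5.5 Global Linear Convergence on Quadratic Problems

Let $c_*=\alpha_0/500$, so that $c_*/n=\rho/10$, and write

$$\operatorname{err}_t=\|X_t-x^*\|+\|\lambda_t-\lambda^*\|+\sigma_t .$$

**Theorem 1.** *Consider Algorithm 1 in Setting Q, from any initial state satisfying (2). Let $\kappa\ge2$ be an upper bound on*

$$\|H\|,\ \ \|H_{\mu_0}^{-1}\|,\ \ \|B\|,\ \ \|B^\dagger\|,\ \ \|S_0^{\pm1}\|,\ \ \sigma_0^{\pm1},\ \ \mu_0^{\pm1},\ \ \tau_0,\ \ \operatorname{err}_0 .$$

*There is a random variable $T\ge0$ with $\mathrm ET=O(n^3\ln\kappa)$ such that, almost surely,*

$$\operatorname{err}_t\le\exp\Big(-\frac{c_*}{n}(t-T)\Big)\qquad\text{for all }t .$$

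*In particular, for $\varepsilon\in(0,1)$, the expected number of evaluations after which $\operatorname{err}_t$ stays below $\varepsilon$ is $O(n^3\ln\kappa+n\ln(1/\varepsilon))$. Moreover, almost surely:*

*(a) $\limsup_{t\to\infty}\frac1t\ln\operatorname{err}_t\le-c_*/n$;*

*(b) $\mu_t$ is eventually constant;*

*(c) the condition number of $S_t^TH_{\mu_t}S_t$ is at most $3$ on a set of iterations of lower density at least $3/4$.*

*Proof.* The vector $\ell_t$ stays in the range of $B$. The definitions of $z_t,p_t,s_t$ therefore give

$$\|e_t\|^2\le2\|H_0^{-1}\|W_t,\qquad\|\ell_t\|^2\le\|B^\dagger\|^2\|H_t\|W_t,\qquad\sigma_t^2\le\frac{\sigma_0^2}{s_0}W_t .\tag{16}$$

We have $\|H_t\|\le\kappa^{O(1)}e^{\gamma t}$, $1/s_0\le\kappa^{O(1)}$, and $\bar W\le n^2\kappa^{O(1)}$. Since $\gamma\le\rho/20$, (14) implies

$$\ln\operatorname{err}_t\le K\ln(n\kappa)+\Delta+\Xi-\rho t/10$$

for an absolute constant $K$. Take $T=\frac{10}\rho\big(K\ln(n\kappa)+\Delta+\Xi\big)$.

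Now $w=O(n)$, $\Psi_0=O(n\ln\kappa)$, and $k_0=O(n^3\ln\kappa)$. Hence $\Delta=O(n^2\ln\kappa)$. The tail bound of Proposition 5(i) gives $\mathrm E\Xi=O(n\ln n)$. Thus $\mathrm ET=O(n^3\ln\kappa)$.

Statement (a) follows because $T$ is almost surely finite. Statements (b) and (c) follow from Proposition 5(ii) and (iii). ∎

*Remark 1.* The order $1/n$ is optimal, by the usual counting argument [23]. Take $g(x)=Bx$ and $f(x)=\frac12\|x-x^*\|^2$, with $x^*$ uniform in the unit ball of $\ker B$, of dimension $d\ge1$. Consider any algorithm that knows $g$ and accesses $f$ through $j$ binary comparisons per iteration. Given its random samples, $X_t$ takes at most $2^{jt}$ values. Hence $\Pr(\|X_t-x^*\|\le\varepsilon)\le2^{jt}\varepsilon^d$. By the Borel–Cantelli lemma, its rate is almost surely at most $j\ln2/d$. This is of order $1/n$ when $j$ is bounded and $\operatorname{rank}B\le n/2$.

## 6. NONLINEAR PROBLEMS

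For an unconstrained step-size adaptive ES, Gissler [15] obtains local linear convergence by showing that, with high probability, the run coincides with a run on the quadratic model. Here the multiplier update uses constraint values, so the two runs differ even when all their comparisons agree. We use perturbed runs instead.

**Theorem 2.** *Consider Algorithm 1 in Setting N. Fix $\mu_0$ satisfying (2), an invertible $S_0$, and $\epsilon\in(0,1)$. There is $\bar\sigma>0$ such that, whenever*

$$\sigma_0\le\bar\sigma\qquad\text{and}\qquad\|X_0-x^*\|+\|\lambda_0-\lambda^*\|+\tau_0\le\sqrt{\sigma_0},$$

*statements (a), (b), and (c) of Theorem 1 hold together with probability at least $1-\epsilon$. The threshold $\bar\sigma$ depends on the problem, but $c_*$ is the same absolute constant.*

*Proof.* In this proof, constants may depend on the problem, $n$, $\mu_0$, $S_0$, and $\epsilon$, but not on $t$ or $\sigma_0$. Choose $\xi$ so that the tail bound in Proposition 5(i) is at most $\epsilon/2$. Choose $M\ge R$ so that $\|Z_t\|\le M(1+t)$ for all $t$ with probability at least $1-\epsilon/2$.

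*Step 1: validity of the model.* For a small $\zeta>0$, call the state at time $t$ *local* if its inactive multipliers lie in $[0,\zeta]$ and

$$W_te^{\Psi_t}\le\zeta^2e^{-\rho t/4}.\tag{17}$$

The bounds (16) remain valid, because $B$ has independent rows. Also,

$$\|S_ty\|^2\le\|H_0^{-1}\|\,\|y\|^2\operatorname{tr}A_t,\qquad\sigma_t^2\operatorname{tr}A_t=\frac{s_te^{\Psi_t/n}}{\nu n}.$$

So in a local state, all points $X_t+S_ty$ with $\|y\|\le M(1+t)\sigma_t$ lie in a ball around $x^*$ of radius

$$d_t=O\big(\zeta(1+t)e^{-\rho t/8}\big).$$

Since $\mu_0\le\mu_t\le\mu_0e^{\gamma t}$ and $\gamma<\rho/8$, we have $d_t+\mu_td_t+\|\ell_t\|=O(\zeta)$ uniformly in $t$.

For small $\zeta$, this has two consequences on that ball.

- An active inequality has $[\lambda_t]_i+\mu_tg_i>0$ and $[\lambda_t]_i+\alpha\mu_tg_i>0$, by strict complementarity. The algorithm treats it as an equality.
- For an inactive inequality, both expressions are negative. It contributes a constant to $h_t$, and a failure sets its multiplier to zero.

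Let $g^a$ collect the active constraints and let $Dg^a$ be its Jacobian. On the ball,

$$\nabla^2h_t=\nabla^2f+\sum_{i\text{ active}}\big([\lambda_t]_i+\mu_tg_i\big)\nabla^2g_i+\mu_t(Dg^a)^TDg^a=H_t+o(1).$$

Here and below, $o(1)$ tends to zero with $\zeta$, uniformly in $t$. Similarly,

$$\nabla h_t(X_t)=H_te_t+B^T\ell_t+o(1)\|e_t\|,\qquad\sqrt{\mu_t+\mu^*}\,\|g^a(X_t)-Be_t\|=o(1)\|e_t\| .$$

Put $\tilde z_t=H_t^{-1/2}\nabla h_t(X_t)$, take $g^a(X_t)$ as the residual, and define

$$F_t(y)=\begin{cases}h_t(X_t+S_ty)-h_t(X_t)&\text{if }\|y\|\le M(1+t)\sigma_t,\\ v_t^Ty+\frac12y^TA_ty&\text{otherwise.}\end{cases}$$

Since $H_t\succeq H_0\succ0$, Taylor's formula and (16) give (6) and (7) in every local state, provided that $\zeta$ is small enough. We fix such a $\zeta$.

*Step 2: an auxiliary run.* We construct a perturbed run with the same random samples and the same initial state, keeping only the active multipliers. At time $t$, it uses the data of Step 1 and the penalty decision of the true run, provided that the true states at times $0,\dots,t$ are local and $\|Z_j\|\le M(1+j)$ for all $j<t$. Otherwise it uses the exact quadratic model.

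This choice is $\mathcal F_t$-measurable. The penalty decision is allowed by Definition 1, because inactive components can only enlarge the true residual. As long as the states are local and the samples obey their bounds, the two runs make identical updates.

*Step 3: conclusion.* By assumption $\bar W=O(\sigma_0)$, while $s_0$ is a constant times $\sigma_0^2$. Hence

$$\bar We^{2\Delta+2\xi}=O\big(\bar W^{1+2\theta}s_0^{-2\theta}\big)=O\big(\sigma_0^{1-2\theta}\big).$$

Since $\theta<\frac12$, we can choose $\bar\sigma\le\zeta^2$ so that this quantity is at most $\zeta^2$.

With probability at least $1-\epsilon$, the auxiliary run has $\Xi\le\xi$ and all samples obey their bounds. On this event, (14) gives (17) for the auxiliary run at all times. The inactive multipliers of the true run start in $[0,\zeta]$ and do not increase in a local state. By induction, the two runs coincide forever.

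On this event $\sigma_t\to0$, so a failure occurs. From then on, the inactive multipliers and their residuals are zero. Statement (a) now follows from (14) and (16), and statements (b) and (c) follow from Proposition 5. ∎

## 7. DISCUSSION

We proved that an ES with an augmented Lagrangian can converge linearly at a rate bounded below by $c_*/n$, with a bounded penalty factor. Under the second-order condition (2), the result is global for quadratic problems with linear equality constraints. It is local for smooth problems satisfying linear independence and strict complementarity.

Each mechanism has a distinct role in the proof. A large enough penalty makes the multiplier dynamics well conditioned, and covariance adaptation absorbs the ill-conditioning that this creates in the fitness. For this reason a single scalar penalty factor suffices, even for badly scaled or nearly dependent constraints. The penalty and the covariance matrix are learned slowly, but in Theorem 1 this affects only the delay $T$. The asymptotic rate of order $1/n$ comes from selection, step-size adaptation, and the multipliers.

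The results have limits. The constants in (5) serve the proof and are not recommended settings. The distant probes are not part of standard CMA-ES, and we do not claim that the delay of order $n^3\ln\kappa$ is optimal. We bound the rate, but do not prove that $\frac1t\ln\operatorname{err}_t$ has a limit. Finally, our analysis covers neither global convergence while the active set changes nor minima with weakly active constraints. In both situations the fitness has no single Hessian for the covariance matrix to learn.
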